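\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}

\title{A short proof of index persistence for the Scholtes-type regularization of cardinality-constrained optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
L\"ammel and Shikhman related the nondegenerate T-stationary points of a regularized continuous reformulation of cardinality-constrained optimization to the Karush-Kuhn-Tucker points of its Scholtes-type regularization. We give a short, self-contained proof of both halves of their result: the index estimate for convergent sequences, including the case of vanishing multipliers, and local well-posedness with preservation of the index. One change of coordinates, independent of the regularization parameter, turns the feasible set into a product of intervals and planar regions bounded by hyperbolas. The active constraints are then read off from signs, and the index from the limit of a single matrix.
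\end{abstract}

\section{Introduction}

The regularization of Scholtes \cite{scholtes} replaces the condition that a product vanishes by the condition that it is at most $t$ in size. This yields an ordinary nonlinear program for each $t>0$, and one asks how its Karush-Kuhn-Tucker (KKT) points behave as $t\to0$. The present paper concerns this question for the cardinality-constrained optimization problem
\[
\mbox{CCOP}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge0,\quad \|x\|_0\le s.
\]
Here $f$, $h=(h_p,\,p\in P)$ and $g=(g_q,\,q\in Q)$ are $C^2$-functions on $\R^n$, the sets $P,Q$ are finite, $\|x\|_0$ is the number of nonzero entries of $x$, and $s\in\{0,\ldots,n-1\}$.

Burdakov, Kanzow and Schwartz \cite{burdakov} expressed the cardinality constraint through auxiliary variables $y$ with $x_iy_i=0$. The Scholtes-type regularization of their reformulation was analyzed in \cite{branda,bucher}, with existence results near minimizers. To reach saddle points, L\"ammel and Shikhman passed to a perturbed reformulation $\mathcal R$, see \cite{reform}, and to its Scholtes-type regularization $\mathcal S(t)$. Their main result \cite[Theorems 3 and 4]{source} has two parts. If nondegenerate KKT points of $\mathcal S(t)$ converge to a nondegenerate T-stationary point of $\mathcal R$, then the indices differ by at most the number of certain vanishing multipliers. If none of these multipliers vanishes, such KKT points exist and have the index of the limit. Our numbering and comparisons refer to the arXiv version of \cite{source}.

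The proof in \cite{source} works in the original variables. It establishes the inheritance of the constraint qualification, invokes the convergence of multipliers, compares the active index sets, and transports vectors through several auxiliary tangent spaces. For existence it solves a primal-dual system and then computes the index a second time. The later analogues for complementarity constraints \cite{stability,disjunctive} also rest on comparisons of multipliers and active sets.

Our aim is to prove both parts without these steps. We take the \emph{products} $x_iy_i$ of the non-biactive pairs, up to sign, as coordinates. The constraints of $\mathcal S(t)$ then decouple for all $t$ at once, and the KKT conditions can be solved block by block. In a suitable basis the relevant Hessian converges to a nonsingular block diagonal matrix. This gives the index, and the implicit function theorem gives existence. Beyond the inverse and implicit function theorems, only elementary facts on quadratic forms are used.

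Several ingredients are borrowed. Using constraints as local coordinates is a standard device \cite{jjt}. It is applied to the unrelaxed orthogonality type constraints in \cite[Lemma 1]{mpoc}, with the factors rather than the products as coordinates. For the smoothing of complementarity constraints by equations, Bouza and Still \cite{bouza} use local coordinates and obtain uniqueness and the rate $\sqrt t$ near minimizers. Our Lemma \ref{lem:sigma} and its argument come from \cite{reform,source}, and the square root equations in Lemma \ref{lem:kkt} are a multiplier-free form of equations in \cite{source}. Local uniqueness, which we get at no extra cost, is known for complementarity constraints \cite[Theorem 2]{stability}. The contribution here is the simultaneous normal form of the problems $\mathcal S(t)$ and the index computation it permits.

Section \ref{sec:R} recalls the reformulation $\mathcal R$. Section \ref{sec:S} derives the normal form of $\mathcal S(t)$ and proves the two theorems.

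As for notation, $|A|$ is the cardinality of a set $A$, and $\nabla$, $D$, $D^2$ stand for gradient, Jacobian and Hessian. Subscripts on the function $F$ below indicate partial derivatives. Blocks of variables may be empty, and an empty matrix counts as nonsingular.

\section{Regularized continuous reformulation}\label{sec:R}

Let $c\in\R^n$ have positive, pairwise different entries, and let $0<\varepsilon\le\frac1{n-s}$. With $z=(x,y)$ and $\varphi(z)=f(x)+c^Ty$, the reformulation from \cite{reform} is
\[
\begin{array}{rl}
\mathcal R:\quad \displaystyle\min_z\ \varphi(z)\quad\mbox{s.\,t.}
& h(x)=0,\quad g(x)\ge0,\quad \sum_{i=1}^n y_i\ge n-s,\\[3pt]
& x_iy_i=0,\quad 0\le y_i\le1+\varepsilon,\quad i=1,\ldots,n.
\end{array}
\]
For a feasible point $\bar z=(\bar x,\bar y)$ put
\[
\begin{gathered}
a_{01}=\{i\mid \bar x_i=0,\ \bar y_i>0\},\quad
a_{10}=\{i\mid \bar x_i\ne0,\ \bar y_i=0\},\quad
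a_{00}=\{i\mid \bar x_i=\bar y_i=0\},\\
Q_0=\{q\mid g_q(\bar x)=0\},\quad \mathcal E=\{i\mid \bar y_i=1+\varepsilon\}.
\end{gathered}
\]
The following notions, including their labels, are those of \cite{reform,source}.

\begin{definition}[MPOC-LICQ]\label{def:licq}
MPOC-LICQ holds at $\bar z$ if the functions
\[
\begin{gathered}
h_p\ (p\in P),\quad g_q\ (q\in Q_0),\quad 1+\varepsilon-y_i\ (i\in\mathcal E),\quad
\textstyle\sum_i y_i-(n-s)\ \ (\mbox{if it vanishes at }\bar z),\\
x_i\ (i\in a_{01}\cup a_{00}),\quad y_i\ (i\in a_{10}\cup a_{00})
\end{gathered}
\]
have linearly independent gradients at $\bar z$. The orthogonal complement of these gradients is the tangent space $\mathcal T^{\mathcal R}$.
\end{definition}

\begin{definition}[T-stationary point]
The point $\bar z$ is T-stationary if $\nabla L^{\mathcal R}(\bar z)=0$ for a Lagrange function
\begin{align*}
L^{\mathcal R}={}&\varphi-\sum_{p\in P}\bar\lambda_ph_p-\sum_{q\in Q_0}\bar\mu_{1,q}g_q
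-\sum_{i\in\mathcal E}\bar\mu_{2,i}(1+\varepsilon-y_i)-\bar\mu_3\Big(\sum_{i=1}^ny_i-(n-s)\Big)\\
&-\sum_{i\in a_{01}}\bar\sigma_{1,i}x_i-\sum_{i\in a_{10}}\bar\sigma_{2,i}y_i
-\sum_{i\in a_{00}}(\bar\varrho_{1,i}x_i+\bar\varrho_{2,i}y_i)
\end{align*}
in which all $\bar\mu$-multipliers are nonnegative, $\bar\mu_3=0$ unless $\sum_i\bar y_i=n-s$, and each $i\in a_{00}$ has $\bar\varrho_{1,i}=0$ or $\bar\varrho_{2,i}\le0$.
\end{definition}

\begin{definition}[Nondegeneracy and T-index]
A T-stationary point $\bar z$ is nondegenerate if

NDT1: MPOC-LICQ holds at $\bar z$,

NDT2: all $\bar\mu_{1,q}$ and $\bar\mu_{2,i}$ are positive, and so is $\bar\mu_3$ if $\sum_i\bar y_i=n-s$,

NDT3: $\bar\varrho_{1,i}\ne0$ and $\bar\varrho_{2,i}<0$ for $i\in a_{00}$,

NDT4: the restriction of $D^2L^{\mathcal R}(\bar z)$ to $\mathcal T^{\mathcal R}$ is nonsingular.

\noindent
If this restriction has $QI$ negative eigenvalues, the T-index of $\bar z$ is $TI=QI+|a_{00}|$. A further condition, assumed only where stated, is

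NDT6: $\bar\sigma_{1,i}\ne0$ for $i\in a_{01}$.
\end{definition}

The assumptions on $c$ and $\varepsilon$ enter only through the next lemma.

\begin{lemma}[Multipliers of the $y$-variables, cf.\ \cite{reform,source}]\label{lem:sigma}
At a T-stationary point, $\sum_i\bar y_i=n-s$ and $\bar\sigma_{2,i}\ne0$ for all $i\in a_{10}$.
\end{lemma}

\begin{proof}
The $y$-part of $\nabla L^{\mathcal R}(\bar z)=0$ gives
\[
c_i=\bar\mu_3-\bar\mu_{2,i}\ \ (i\in\mathcal E),\qquad
c_i=\bar\mu_3\ \ (i\in a_{01}\setminus\mathcal E),\qquad
c_i=\bar\mu_3+\bar\sigma_{2,i}\ \ (i\in a_{10}).
\]
As $\bar y\ne0$, there is some $i\in a_{01}$. Hence $\bar\mu_3\ge c_i>0$, and so $\sum_i\bar y_i=n-s$. If $a_{01}=\mathcal E$, then $|\mathcal E|(1+\varepsilon)=n-s$, and the integer $n-s-|\mathcal E|=|\mathcal E|\varepsilon$ lies strictly between $0$ and $(n-s)\varepsilon\le1$, which is impossible. Thus there is $k\in a_{01}\setminus\mathcal E$, and $\bar\sigma_{2,i}=c_i-c_k\ne0$ for $i\in a_{10}$.
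\end{proof}

\section{Scholtes-type regularization}\label{sec:S}

For $t>0$ consider the nonlinear program
\[
\begin{array}{rl}
\mathcal S(t):\quad \displaystyle\min_z\ \varphi(z)\quad\mbox{s.\,t.}
& h(x)=0,\quad g(x)\ge0,\quad \sum_{i=1}^n y_i\ge n-s,\\[3pt]
& -t\le x_iy_i\le t,\quad 0\le y_i\le1+\varepsilon,\quad i=1,\ldots,n.
\end{array}
\]
We use the usual terminology for such programs, see \cite{jjt}.

\begin{definition}[Nondegenerate KKT point and quadratic index]
Write all inequalities of a nonlinear program in the form ``$\,\ge0$''. A feasible point is a KKT point if it is a critical point of a Lagrange function $L$. Here $L$ is the objective minus a linear combination of the active constraints, equations included, and the multipliers of the inequalities are nonnegative. The KKT point is nondegenerate if

ND1: the gradients of the active constraints are linearly independent,

ND2: the multipliers of the active inequalities are positive,

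ND3: $D^2L$ is nonsingular on the tangent space, the orthogonal complement of these gradients.

\noindent
Under ND1, its quadratic index is the number of negative eigenvalues of $D^2L$ restricted to the tangent space.
\end{definition}

From now on, $\bar z$ is a nondegenerate T-stationary point of $\mathcal R$. Near $\bar z$ we introduce coordinates $\zeta=(u,v,w,r)=\Phi(z)$, in which the objective becomes $F=\varphi\circ\Phi^{-1}$. The components $u_j$, $j\in J$, are the functions in the first column of the following table. The other two columns are used in Lemma \ref{lem:normal}.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{ll|c|c}
u_j & & I_j(t) & F_{u_j}(0)\\ \hline
h_p(x), & p\in P & \{0\} & \bar\lambda_p\\
g_q(x), & q\in Q_0 & [0,\infty) & \bar\mu_{1,q}>0\\
1+\varepsilon-y_i, & i\in\mathcal E & [0,\infty) & \bar\mu_{2,i}>0\\
\sum_iy_i-(n-s) & & [0,\infty) & \bar\mu_3>0\\
x_iy_i, & i\in a_{01} & [-t,t] & \bar\sigma_{1,i}/\bar y_i\\
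|x_i|\,y_i, & i\in a_{10} & [0,t] & \bar\sigma_{2,i}/|\bar x_i|\ne0
\end{array}
\]
The remaining coordinates are
\[
v_i=-\operatorname{sgn}(\bar\varrho_{1,i})\,x_i,\quad w_i=y_i\quad(i\in a_{00}),\qquad r=W^T(z-\bar z),
\]
where the columns of $W$ form a basis of $\mathcal T^{\mathcal R}$. Note that $\Phi$ does not depend on $t$.

\begin{lemma}[Normal form]\label{lem:normal}
The map $\Phi$ is a $C^2$-diffeomorphism from a neighborhood $U$ of $\bar z$ onto a neighborhood $V$ of $\Phi(\bar z)=0$, with the following properties.

a) The derivatives $F_{u_j}(0)$ are as in the table, $F_{v_i}(0)<0$, $F_{w_i}(0)<0$, and $F_r(0)=0$.

b) The matrix $F_{rr}(0)$ is nonsingular and has $QI$ negative eigenvalues.

c) For every $t>0$, the KKT points of $\mathcal S(t)$ in $U$ correspond under $\Phi$ to the KKT points in $V$ of
\[
\mathcal N(t):\quad\min_\zeta\ F(\zeta)\quad\mbox{s.\,t.}\quad u_j\in I_j(t)\ \ (j\in J),\qquad -t\le v_iw_i\le t,\ \ w_i\ge0\ \ (i\in a_{00}).
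\]
All these points satisfy ND1, and $\Phi$ preserves ND2, ND3 and the quadratic index.
\end{lemma}

\begin{proof}
At $\bar z$, the gradients of $u,v,w$ are nonzero multiples of the gradients in Definition \ref{def:licq}. Together with the columns of $W$ they form a basis of $\R^{2n}$, so the inverse function theorem applies.

a) The equation $\nabla L^{\mathcal R}(\bar z)=0$ expands $\nabla\varphi(\bar z)$ in this basis, and the coefficients are the partial derivatives of $F$ at $0$. This gives the table, $F_{v_i}(0)=-|\bar\varrho_{1,i}|$, $F_{w_i}(0)=\bar\varrho_{2,i}$ and $F_r(0)=0$. The stated signs follow from NDT2, NDT3 and Lemma \ref{lem:sigma}.

b) Let $L$ be a Lagrange function with $\nabla L(z)=0$ whose constraints vanish at $z$ and have independent gradients there. Let $\psi$ be a regular local $C^2$-parametrization of their common zero set with $\psi(0)=z$. Then $\varphi\circ\psi=L\circ\psi$, and the chain rule gives
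\begin{equation}\label{eq:intrinsic}
D^2(\varphi\circ\psi)(0)=D\psi(0)^T\,D^2L(z)\,D\psi(0).
\end{equation}
The columns of $D\psi(0)$ are a basis of the tangent space, so the left-hand side has the inertia of the restricted Hessian. Now take $L=L^{\mathcal R}$ and $\psi(r)=\Phi^{-1}(0,0,0,r)$, and use NDT4.

c) Choose $U$ so small that the inequalities $g_q\ge0$ $(q\notin Q_0)$, $y_i\le1+\varepsilon$ $(i\notin\mathcal E)$ and $y_i\ge0$ $(i\in a_{01})$ are strict on $U$, and that $x_i\ne0$ on $U$ for $i\in a_{10}$. For $i\in a_{10}$, multiply the constraint $y_i\ge0$ by $|x_i|$, and drop the bound $|x_i|y_i\ge-t$, which is then redundant and never active. What remains of $\mathcal S(t)$ is $\mathcal N(t)$.

In this passage the gradients of the objective and of the active constraints change only by positive factors and by one common nonsingular matrix. Hence the KKT property, ND1 and ND2 are preserved. In $\mathcal N(t)$, each block $u_j$ or $(v_i,w_i)$ has at most one active constraint, and its gradient is nonzero, so ND1 holds. Finally, $\psi$ parametrizes the zero set of the active constraints of $\mathcal S(t)$ exactly when $\Phi\circ\psi$ does so for $\mathcal N(t)$. Since $\varphi\circ\psi=F\circ(\Phi\circ\psi)$, formula (\ref{eq:intrinsic}) shows that the two restricted Hessians have the same inertia.
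\end{proof}

We shrink $U$ and $V$ so that every first partial derivative of $F$ that is nonzero at $0$ keeps its sign on $V$. In particular,
\[
\kappa_i=\sqrt{F_{w_i}/F_{v_i}},\quad i\in a_{00},
\]
are positive $C^1$-functions on $V$. Let $Z\subset J$ index the coordinates $x_iy_i$ with $i\in a_{01}$ and $\bar\sigma_{1,i}=0$. Thus NDT6 means $Z=\emptyset$. By the table, for $j\notin Z$ the linear function with slope $F_{u_j}(0)$ has exactly one minimizer on $I_j(t)$. It is an endpoint $tb_j$, where $b_j\in\{-1,0,1\}$ does not depend on $t$.

\begin{lemma}[KKT points of the normal form]\label{lem:kkt}
Let $t>0$. A point $\zeta\in V$ is a KKT point of $\mathcal N(t)$ if and only if
\begin{equation}\label{eq:system}
u_j=tb_j\ \ (j\notin Z),\qquad
v_i=\sqrt t\,\kappa_i(\zeta),\ \ w_i=\frac{\sqrt t}{\kappa_i(\zeta)}\ \ (i\in a_{00}),\qquad
F_r(\zeta)=0,
\end{equation}
and, for $j\in Z$, $u_j$ minimizes the linear function with slope $F_{u_j}(\zeta)$ on $[-t,t]$. In this case the constraint $v_iw_i\le t$ is active with multiplier
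\[
\eta_i=\sqrt{F_{v_i}(\zeta)F_{w_i}(\zeta)/t},
\]
and ND2 holds if $Z=\emptyset$.
\end{lemma}

\begin{proof}
The KKT conditions split into blocks. The free block $r$ gives $F_r(\zeta)=0$.

The block $u_j$ says that $u_j$ minimizes the linear function with slope $F_{u_j}(\zeta)$ on $I_j(t)$. For $j\notin Z$ this means $u_j=tb_j$, since either $I_j(t)=\{0\}$ or the slope has the same nonzero sign as at $0$. In the latter case the multiplier is $|F_{u_j}(\zeta)|>0$.

In the block $(v_i,w_i)$, both entries of $(F_{v_i},F_{w_i})$ are negative. The constraints $w_i\ge0$ and $v_iw_i\ge-t$ have the gradients $(0,1)$ and $(w_i,v_i)$, whose first entries are nonnegative at feasible points. So the remaining constraint must be the active one, and the condition reads
\[
v_iw_i=t,\qquad (F_{v_i},F_{w_i})=-\eta_i\,(w_i,v_i),\qquad \eta_i>0.
\]
Such an $\eta_i$ exists exactly when $v_i,w_i>0$, $v_iw_i=t$ and $v_i/w_i=\kappa_i(\zeta)^2$, which is the middle part of (\ref{eq:system}). Moreover, $F_{v_i}F_{w_i}=\eta_i^2t$.
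\end{proof}

We come to the first main statement. Its last sentence is \cite[Theorem 3]{source}.

\begin{theorem}[Convergence from $\mathcal S$ to $\mathcal R$]\label{thm:index}
Let $\bar z$ be a nondegenerate T-stationary point of $\mathcal R$ with T-index $TI$. There is $\delta>0$ such that, for $0<t<\delta$, every KKT point $z$ of $\mathcal S(t)$ with $\|z-\bar z\|<\delta$ satisfies ND1, and its quadratic index $m$ obeys
\begin{equation}\label{eq:bounds}
\max\big\{m-|\{i\in a_{01}\mid\bar\sigma_{1,i}=0\}|,\ 0\big\}\le TI\le m.
\end{equation}
If NDT6 holds at $\bar z$, then $z$ is nondegenerate and $m=TI$. In particular, if nondegenerate KKT points of $\mathcal S(t)$ with quadratic index $m$ converge to $\bar z$ along a sequence $t\to0$, then (\ref{eq:bounds}) holds, and $TI=m$ under NDT6.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:normal}c), ND1 holds and we may argue with the KKT point $\zeta=\Phi(z)$ of $\mathcal N(t)$. By Lemma \ref{lem:kkt}, its Lagrange function is
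\[
L=F+\sum_{i\in a_{00}}\eta_iv_iw_i+\mbox{affine terms}.
\]
Let $\mathcal T$ be its tangent space, and let $\mathcal T'\subset\mathcal T$ consist of the vectors with zero $u$-part. Each $u_j$ with $j\notin Z$ is fixed by an active constraint, so $\mathcal T'$ has codimension at most $|Z|$ in $\mathcal T$.

{\bf Step 1.} We determine the inertia of $D^2L(\zeta)$ on $\mathcal T'$. For $i\in a_{00}$, let $\xi^i$ be the vector with the entries
\[
\frac{1}{\sqrt{\eta_i}}\Big(\kappa_i(\zeta),\ -\frac1{\kappa_i(\zeta)}\Big)
\]
in the block $(v_i,w_i)$ and zeros elsewhere. By (\ref{eq:system}), it spans the tangent line of the hyperbola $v_iw_i=t$. Hence the $\xi^i$, followed by the coordinate vectors of $r$, form a basis of $\mathcal T'$. Let $B$ be the matrix with these columns. The Hessian of $\eta_iv_iw_i$ takes the value $-2$ on $(\xi^i,\xi^i)$ and vanishes on all other pairs of basis vectors. As $(t,\zeta)\to(0,0)$, we have $\eta_i\to\infty$ and $\kappa_i(\zeta)\to\kappa_i(0)>0$, so $\xi^i\to0$. Therefore, with $I$ the identity matrix of order $|a_{00}|$,
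\begin{equation}\label{eq:limit}
B^TD^2L(\zeta)B=\begin{pmatrix}-2I&0\\0&0\end{pmatrix}+B^TD^2F(\zeta)B
\ \longrightarrow\ \begin{pmatrix}-2I&0\\0&F_{rr}(0)\end{pmatrix}.
\end{equation}
By Lemma \ref{lem:normal}b), the limit is nonsingular and has $|a_{00}|+QI=TI$ negative eigenvalues. So the same is true for $D^2L(\zeta)$ on $\mathcal T'$ once $\delta$ is small enough.

{\bf Step 2.} The number of negative eigenvalues of a quadratic form is the largest dimension of a subspace on which the form is negative definite. Thus $\mathcal T'\subset\mathcal T$ gives $TI\le m$. An $m$-dimensional negative definite subspace of $\mathcal T$ meets $\mathcal T'$ in dimension at least $m-|Z|$, so $m-|Z|\le TI$. As $TI\ge0$, this proves (\ref{eq:bounds}). Under NDT6 we have $Z=\emptyset$ and $\mathcal T'=\mathcal T$. Then Step 1 gives ND3 and $m=TI$, and Lemma \ref{lem:kkt} gives ND2.
\end{proof}

It is known that NDT6 is needed for the equality of the indices \cite{source}. The following small instance shows the role of the set $Z$.

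\begin{example}[Failure of NDT6]\label{ex:ndt6}
Let $n=2$, $s=1$, $P=Q=\emptyset$, $c_1<c_2$ and $f(x)=-x_1^2+(x_2-1)^2$. The point $\bar z=(0,1,1,0)$ is T-stationary with $\bar\mu_3=c_1$, $\bar\sigma_{1,1}=0$ and $\bar\sigma_{2,2}=c_2-c_1$. Its tangent space is the $x_2$-axis. It is nondegenerate with $TI=0$ and $|Z|=1$.

For $2t^2<c_2-c_1$, the three points $(x_1,1,1,0)$ with $x_1\in\{0,t,-t\}$ are nondegenerate KKT points of $\mathcal S(t)$. The constraints $y_1+y_2\ge1$ and $y_2\ge0$ have the multipliers $c_1+2x_1^2$ and $c_2-c_1-2x_1^2$. For $x_1=\pm t$, the active bound on $x_1y_1$ has the multiplier $2t$, the tangent space is the $x_2$-axis, and $m=0$. For $x_1=0$, the tangent space is the $x$-plane, and $m=1$. So both $m=TI$ and $m=TI+|Z|$ occur.
\end{example}

The second main statement contains \cite[Theorem 4]{source}.

\begin{theorem}[Well-posedness of $\mathcal S$]\label{thm:exist}
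Let $\bar z$ be a nondegenerate T-stationary point of $\mathcal R$ with T-index $m$ that satisfies NDT6. Then $\bar z$ has a neighborhood which, for all sufficiently small $t>0$, contains exactly one KKT point $z^t$ of $\mathcal S(t)$. This point is nondegenerate with quadratic index $m$, and $\|z^t-\bar z\|=O(\sqrt t)$.
\end{theorem}

\begin{proof}
Here $Z=\emptyset$. By Lemma \ref{lem:kkt}, the KKT points of $\mathcal N(t)$ in $V$ are the zeros of $G(\sqrt t,\cdot)$, where, componentwise,
\[
G(\tau,\zeta)=\big(u-\tau^2b,\ \ v-\tau\kappa(\zeta),\ \ w-\tau/\kappa(\zeta),\ \ F_r(\zeta)\big).
\]
The map $G$ is $C^1$ on $\R\times V$, and $G(0,0)=0$. Since $G(0,\zeta)=(u,v,w,F_r(\zeta))$, the matrix $D_\zeta G(0,0)$ is block triangular, with an identity matrix and $F_{rr}(0)$ on the diagonal. It is nonsingular by Lemma \ref{lem:normal}b). By the implicit function theorem, for small $|\tau|$ the map $G(\tau,\cdot)$ has exactly one zero $\zeta(\tau)$ in a fixed neighborhood of $0$, and $\zeta(\cdot)$ is $C^1$ with $\zeta(0)=0$. Put $z^t=\Phi^{-1}(\zeta(\sqrt t))$. Lemma \ref{lem:normal}c) gives existence and uniqueness, the rate follows from differentiability, and Theorem \ref{thm:index} gives nondegeneracy and the index.
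\end{proof}

Without NDT6, uniqueness fails by Example \ref{ex:ndt6}, but existence survives.

\begin{remark}[Existence without NDT6]
Treat $u_Z=(u_j)_{j\in Z}$ as an additional parameter. The same application of the implicit function theorem gives a $C^1$-solution $\zeta(\sqrt t,u_Z)$ of (\ref{eq:system}) with $\zeta(0,0)=0$. Fix a small $t>0$ and vary $u_Z$. The other $u_j$ and the products $v_iw_i$ stay constant, $F_r$ vanishes, and $(F_{v_i},F_{w_i})$ is parallel to $(w_i,v_i)$. Hence $u_Z\mapsto F(\zeta(\sqrt t,u_Z))$ has the gradient $(F_{u_j})_{j\in Z}$. A minimizer of this function on the cube $[-t,t]^Z$ therefore meets the remaining condition of Lemma \ref{lem:kkt}. So every nondegenerate T-stationary point lies within $O(\sqrt t)$ of a KKT point of $\mathcal S(t)$.
\end{remark}

\section*{Conclusions}

Near a nondegenerate T-stationary point, all problems $\mathcal S(t)$ share one normal form, in which each part of the index estimate has a visible source. The quadratic part of the T-index is carried by $F_{rr}(0)$. Each biactive pair is forced onto a hyperbola and contributes one entry $-2$ to (\ref{eq:limit}). Each vanishing multiplier $\bar\sigma_{1,i}$ can free one coordinate in $[-t,t]$ and thereby raise the index by at most one. The particular structure of the cardinality constraint matters only in Lemma \ref{lem:sigma}, which suggests using the same coordinates for other constraints of product type.

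\end{document}
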